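# Connectivity Constraints in Random Field Models: Facets and Tight Relaxations for One or Several Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nowozin and Lampert enforce connectedness in random field models by vertex-separator inequalities, which define facets of the connected subgraph polytope and can be separated in polynomial time. They left the case of several components open. We strengthen both results for the polytope of vertex sets with at most $c$ components. First, we determine all its facets with at most $c+1$ positive coefficients. They come from half-integral multiway cuts that satisfy three combinatorial conditions. Second, we show that for every $k$ all valid inequalities with at most $k$ positive coefficients can be enforced by a linear program of size $O(|V|^k|E|)$. This relaxation is exact if and only if the independence number is at most $k$; earlier formulations reached independence numbers two and three, for $c=1$. Third, we prove unconditionally that the exponent is optimal up to a constant factor for every fixed $c$.

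**Key words.** Markov random fields, connected subgraph polytope, facets, multiway cuts, extended formulations

**AMS subject classifications.** 90C57, 90C35, 90C27

## 1. Introduction.

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices and $m$ edges, such as the adjacency graph of the pixels of an image. A pairwise Markov random field (MRF) on $G$ gives a labeling $x$ the energy

$$\sum_{v\in V}\psi_v(x_v)+\sum_{uv\in E}\psi_{uv}(x_u,x_v). \tag{1.1}$$

Maximum a posteriori (MAP) inference minimizes (1.1), often through a linear program (LP) that relaxes the problem. Fix a label, and let $y_v$ be the LP variable indicating that $v$ receives it. A global requirement on this label can be imposed by linear inequalities in $y$. We identify vertex sets with their indicator vectors and write $y(X)=\sum_{v\in X}y_v$.

**Separator relaxation.** To make the label connected, Nowozin and Lampert [13] use the inequalities

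$$y_i+y_j-y(S)\le1, \tag{1.2}$$

where $S$ is a minimal set separating the nonadjacent vertices $i$ and $j$. Their main results state that these define facets of the convex hull of the connected sets, and that they can be separated in polynomial time [13, Theorems 2.7 and 2.8]. In their conclusions they ask for an extension to a given number of components.

**Stronger relaxations.** We study the convex hull $Z_c$ of the vertex sets with at most $c$ components. The *order* of an inequality $a^\top y\le b$ is the number of positive entries of $a$, so (1.2) has order two. We prove the following.

1. The nontrivial facets of $Z_c$ have order at least $c+1$, and we characterize those of order $c+1$ completely (Theorem 2.6). For $c=1$ they are the inequalities (1.2).
2. For fixed $k$, all valid inequalities of order at most $k$ can be separated in polynomial time (Theorem 2.7). They describe $Z_c$ exactly when the independence number $\alpha(G)$ is at most $k$ (Theorem 2.9).
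3. For fixed $c$, the worst-case size of a smallest LP relaxation that implies all facets of order at most $k$ is $n^{\Theta(k)}$ (Theorems 2.7 and 4.1).

### 1.1. Related work.

Wang, Buchanan, and Butenko [15] proved that (1.2) and the bounds describe $Z_1$ if and only if $\alpha(G)\le2$. They also studied the indegree inequalities, which give the description for trees [9]. Rehfeldt, Franz, and Koch [14] gave a stronger compact formulation that is exact when $\alpha(G)\le3$. Theorems 2.7 and 2.9 extend this line of results to every independence number and every $c$.

Closest to our facet theorem is the work of Moura, Yaman, and Leus [12] on connected subpartitions, where each class has its own variables. Their multiway inequalities come from a stable set and an integral multiway cut, and are NP-hard to separate when the stable set is given. The integral members of our family are analogues of these. Our family also has fractional members, which both complete the list of facets and make separation tractable. Their half-integrality comes from a theorem of Garg, Vazirani, and Yannakakis [5].

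Our separation theorem combines established tools. Buchanan, Wang, and Butenko [1] adapted the Dreyfus–Wagner recursion [2] to optimize over $Z_1$ when few weights are positive. For $c=1$, polynomial-time separation could also be derived from their algorithm by the ellipsoid method. We obtain an explicit LP by the methods of [10, 11]. Feldmann and Rai [3] study LPs for Steiner trees with one fixed terminal set.

Gajarský, Hliněný, and Tiwary [4] proved parameterized lower bounds on LP size for independent sets. Our bound concerns a parameter for which linear optimization is fixed-parameter tractable. Its proof uses Yannakakis's theorem [16], the composition of a sparse formula with a gadget as in [6], and the blockwise density technique of [7].

Section 2 treats the polytope and section 3 the resulting potentials. Section 4 states the lower bound, and section 5 concludes. Most proofs are in the appendices.

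## 2. Bounded-component polytope.

**Definition 2.1 (bounded-component polytope).** *For $c\ge1$, let $\mathcal C_c$ be the family of sets $U\subseteq V$, including the empty set, such that $G[U]$ has at most $c$ components. Put $Z_c=Z_c(G)=\operatorname{conv}(\mathcal C_c)$.*

The polytope $Z_1$ has full dimension, and the bounds $0\le y_v\le1$ define facets of it [13, Lemmas 2.3 and 2.4]. Since $Z_1\subseteq Z_c\subseteq[0,1]^V$, the same holds for $Z_c$. The next observation is known for $c=1$ [15].

**Lemma 2.2.** *In a facet-defining inequality of $Z_c$, the vertices with positive coefficients form an independent set.*

The proof is in Appendix A. We now replace the pair $i,j$ in (1.2) by $c+1$ terminals, and the set $S$ by vertex weights.

**Definition 2.3 (fractional separator).** *Let $T$ be an independent set of $c+1$ vertices, called terminals. A $T$-path joins two distinct terminals and has no terminal in its interior. A fractional separator of $T$ is a vector $d\in\mathbb R_+^V$ that vanishes on $T$ and satisfies $d(P)\ge1$ for every $T$-path $P$.*

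Every fractional separator gives a valid inequality

$$y(T)-d^\top y\le c. \tag{2.1}$$

Indeed, a set in $\mathcal C_c$ either misses a terminal or has two terminals in one component, and in the second case it contains a $T$-path.

To say when (2.1) defines a facet, we use the following terms for a separator $d\in\{0,\frac12,1\}^V$.

- A $T$-path $P$ is *tight* if $d(P)=1$.
- A *region* is a component of the subgraph induced by the vertices of weight zero. It contains at most one terminal. It is a *terminal region* if it contains one, and *free* otherwise.
- The *link graph* has the vertices of weight $\frac12$ as its vertices. Two of them are adjacent if they lie on a common tight path.
- A *hub* is a vertex of weight one with neighbors in at least three terminal regions.
- A *bottleneck* is a vertex of a free region $R$ that lies on every tight path meeting $N(R)$. Here $N(R)$ is the set of vertices outside $R$ with a neighbor in $R$.

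**Definition 2.4 (essential separator).** *A fractional separator is essential if its entries lie in $\{0,\frac12,1\}$ and*

- (E1) *every vertex of positive weight lies on a tight path;*
- (E2) *no component of the link graph is bipartite;*
- (E3) *there is a hub, or there is no bottleneck.*

The indicator vector of an inclusion-minimal set $S\subseteq V\setminus T$ meeting all $T$-paths is essential. Minimality gives (E1), and (E2) is vacuous. Every free region $R$ has a neighbor in $S$. A tight path through that neighbor contains no second vertex of $N(R)$ and therefore avoids $R$, so there is no bottleneck.

**Theorem 2.5.** *A vector $y\in\{0,1\}^V$ belongs to $\mathcal C_c$ if and only if it satisfies (2.1) for all $T$ and all essential separators $d$ of $T$.*

**Theorem 2.6 (facets of smallest order).** *Up to positive scaling, the facet-defining inequalities of $Z_c$ of order at most $c+1$ are exactly the bounds $0\le y_v\le1$ and the inequalities (2.1) with $d$ essential.*

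Both proofs are in Appendix A.

For $c=1$ the link graph is bipartite. A vertex of weight $\frac12$ on a tight path is adjacent to exactly one of the two terminal regions, and linked vertices are adjacent to different ones. Essential separators are therefore integral, and we recover [13, Theorem 2.7].

For $c\ge2$ the halves are needed. Take a triangle $S=\{s_1,s_2,s_3\}$ and attach a pendant terminal $t_i$ to each $s_i$. Then $y(T)-\frac12y(S)\le2$ defines a facet of $Z_2$. It cuts off the point with $y_{t_i}=1$ and $y_{s_i}=\frac12$, which satisfies (2.1) for all integral separators.

Condition (E3) is needed as well. Replace the three triangle edges by a new vertex $v$ adjacent to all of $S$. Then $v$ is a bottleneck, and the same inequality is the average of the valid inequalities $y(T)-y_v\le2$ and $y(T)+y_v-y(S)\le2$.

We turn to larger orders. Let $Z_c^{(k)}$ be the set of points satisfying *all* inequalities of order at most $k$ that are valid for $Z_c$. An *extended formulation* of a polytope is a linear system whose solution set projects onto it. Its *size* is its number of inequalities.

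**Theorem 2.7 (polynomial-time separation).** *Let $c<k\le n$. Given $y\in\mathbb Q^V$, one can decide whether $y\in Z_c^{(k)}$, and otherwise find a violated valid inequality of order at most $k$, in time $n^k$ times a polynomial in the input length. Moreover, $Z_c^{(k)}$ has an explicit extended formulation of size $O(n^km)$. The polynomial and the implied constant are independent of $c$ and $k$.*

*Proof.* Every inequality of order at most $k$ has the form

$$\sum_{t\in T}p_ty_t-d^\top y\le b, \tag{2.2}$$

where $|T|\le k$, $p\ge0$, $d\ge0$, and $d$ vanishes on $T$. Fix $T$. Introduce variables $\pi(v,X)$ and $\eta_j(X)$ for $v\in V$, $X\subseteq T$, and $1\le j\le c$. In the following system, $X$ and $Y$ range over disjoint subsets of $T$:

$$
\begin{aligned}
\pi(v,X)&\le0 &&(X\subseteq\{v\}),\\
\pi(v,X)&\le\pi(u,X)+d_u &&(u\text{ adjacent to }v),\\
\pi(v,X\cup Y)&\le\pi(v,X)+\pi(v,Y),\\
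\eta_1(\emptyset)\le0,\qquad \eta_1(X)&\le\pi(t,X) &&(t\in X),\\
\eta_j(X\cup Y)&\le\eta_{j-1}(X)+\eta_1(Y) &&(2\le j\le c),\\
p(X)-b&\le\eta_c(X).
\end{aligned}
\tag{2.3}
$$

We claim that (2.2) is valid for $Z_c$ if and only if (2.3) is solvable.

Suppose (2.2) is valid. Let $\pi(v,X)$ be the minimum of $d(U\setminus\{v\})$ over connected sets $U\supseteq X\cup\{v\}$. Let $\eta_j(X)$ be the minimum of $d(U)$ over $U\in\mathcal C_j$ containing $X$. The first and fourth lines hold by definition. The second follows by adding $v$ to a minimizer, and the third and fifth by taking unions of minimizers. If $U$ attains $\eta_c(X)$, then $p(X)-d(U)\le p(U\cap T)-d(U)\le b$, which is the last line.

Conversely, take any solution of (2.3). We show by induction on $|U|$ that

$$\pi(v,U\cap T)\le d(U\setminus\{v\})\qquad\text{for connected }U\ni v.$$

Let $U_1,\dots,U_r$ be the components of $G[U\setminus\{v\}]$, and let $u_i\in U_i$ be a neighbor of $v$. The second line and induction give

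$$\pi(v,U_i\cap T)\le\pi(u_i,U_i\cap T)+d_{u_i}\le d(U_i).$$

The first and third lines then complete the induction. The fourth line now gives $\eta_1(U\cap T)\le d(U)$ for $U\in\mathcal C_1$, and the fifth gives $\eta_c(U\cap T)\le d(U)$ for $U\in\mathcal C_c$. By the last line, (2.2) is valid. This proves the claim.

To separate, first check the bounds on $y$. Every valid inequality has $b\ge0$ and $p_t\le b$, because the empty set and the singletons lie in $\mathcal C_c$. If it is violated by $y\ge0$, it therefore has $b>0$ and can be scaled to $b=c$. For each $T$, maximize the left side of (2.2) over $(p,d,\pi,\eta)$ subject to (2.3), the sign constraints, and $b=c$. This LP has a finite optimum and $O(3^{|T|}m)$ variables and constraints. The point $y$ lies in $Z_c^{(k)}$ exactly when no optimum exceeds $c$. The time bound follows from

$$\sum_{j\le k}\binom nj\,C^j\le e^Cn^k\qquad\text{for every constant }C>0. \tag{2.4}$$

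For the extended formulation, write (2.3) and the sign constraints as a homogeneous system $A_T\omega\le0$ in $\omega=(p,d,b,\pi,\eta)$. The violation of (2.2) at $y$ is $\ell_T(y)^\top\omega$, where $\ell_T$ is affine in $y$. By Farkas's lemma it is nonpositive on this cone if and only if $\ell_T(y)=A_T^\top\lambda_T$ for some $\lambda_T\ge0$. Imposing this for all $T$ gives a formulation of size $O(n^km)$, by (2.4). ∎

The inequality returned need not define a facet, but a point that passes the test satisfies every facet of order at most $k$. For $k=c+1$ the test covers all inequalities (2.1). Polynomial time for these requires a fixed $c$, unless P = NP.

**Proposition 2.8.** *If $c$ is part of the input, it is NP-hard to decide whether a point $y\in[0,1]^V$ violates an inequality (2.1). This remains true if only essential separators are considered.*

**Integrality of the relaxation.** By Theorem 2.5, the integral points of $Z_c^{(k)}$ are the members of $\mathcal C_c$ whenever $k>c$. The next theorem says when there are no fractional vertices.

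**Theorem 2.9.** *Let $k>c$. If $\alpha(G)\le k$, then $Z_c^{(k)}=Z_c$. If $\alpha(G)>k$, then $Z_c^{(k)}\supsetneq Z_c^{(k+1)}\supseteq Z_c$. In particular, the bounds and the inequalities (2.1) with $d$ essential describe $Z_c$ if and only if $\alpha(G)\le c+1$.*

Both statements are proved in Appendix A.

## 3. From the polytope to a potential function.

Define a hard potential $\psi_V^c$ that is zero when the chosen label occupies a set in $\mathcal C_c$, and infinite otherwise. We relax it by adding $y\in Z_c^{(k)}$ to the LP for (1.1). This is exact on integral labelings, and by Theorem 2.7 the resulting LP is solvable in polynomial time for fixed $k$. The separation routine can also serve in the cutting plane method of [13, Algorithm 1]. As in [13], a soft potential is obtained by charging for the largest violation, which the same routine computes.

### 3.1. Exactness for unary energies.

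Pixel graphs have large independence number. For unary energies, however, it suffices that the vertices preferring the label form few connected pieces.

**Proposition 3.1.** *Let $w\in\mathbb R^V$, and suppose that $\{v:w_v>0\}$ induces at most $k$ components. Then $w^\top y$ has the same maximum over $Z_c^{(k)}$ as over $\mathcal C_c$.*

*Proof.* Let $b$ be the maximum over $\mathcal C_c$. In each component $K$ of the positive vertices, choose a vertex $t$ with probability $w_t/w(K)$ and move all the weight of $K$ onto $t$. The resulting vector $w'$ has at most $k$ positive entries and has expectation $w$.

Given $U\in\mathcal C_c$, add to it every such component that it meets. The result $U'$ lies in $\mathcal C_c$, and $w'(U)\le w(U')\le b$. Hence $w'^\top y\le b$ holds on $Z_c^{(k)}$. Taking expectations gives $w^\top y\le b$. ∎

With pairwise terms, intersecting with the MRF constraints can create fractional vertices [13, Appendix B], and we do not claim exactness.

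## 4. Size of the relaxation.

A linear function can be maximized over $Z_1$ in time $2^{O(\alpha(G))}n^{O(1)}$, by contracting the components of the positive vertices and applying [1]. One might therefore hope to replace the factor $n^k$ in our formulation by $f(k)\,n^{O(1)}$. This is impossible, even for $c=1$.

**Theorem 4.1.** *There is an absolute constant $\gamma>0$ with the following property. For all integers $c\ge1$, $k\ge c+1/\gamma$, and $n\ge k^{1/\gamma}$, there is a connected graph $G$ with at most $n$ vertices and $\alpha(G)\le k$ such that every extended formulation of $Z_c(G)$ has size at least $n^{\gamma(k-c)}$.*

The proof occupies Appendix B. By Lemma 2.2, every facet of this polytope has order at most $k$. The bound therefore applies to every LP relaxation of $Z_c$ that implies all facets of order at most $k$, whatever auxiliary variables it uses.

Together with Theorems 2.7 and 2.9, this determines the worst-case extension complexity of $Z_c$ for graphs with $\alpha(G)\le k$. For fixed $c$ and in the stated range it is $n^{\Theta(k)}$.

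## 5. Conclusions.

The separator inequalities of Nowozin and Lampert are the first level of a hierarchy that exists for every bound on the number of components. We have classified the facets on the first level, shown that each level is tractable, found the level at which the hierarchy becomes exact, and determined its LP size up to a constant in the exponent.

Like the single-component model, ours bounds the number of components from above. We have not treated the requirement of exactly $c$ components. The size needed when $c$ is large and $k-c$ is small also remains open, as does the practical value of the new inequalities in segmentation.

## Appendix A. Proofs.

A set $U\in\mathcal C_c$ is *tight* for a valid inequality if it satisfies it with equality. Since $Z_c$ has full dimension, the inequality defines a facet exactly when every linear equation holding on all tight sets is a multiple of its own equation. Also, a facet-defining inequality is not a positive combination of valid inequalities that include two nonproportional ones.

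*Proof of Lemma 2.2.* Suppose adjacent vertices $u,v$ have positive coefficients. If a tight set contained just one of them, adding the other would give a member of $\mathcal C_c$ that violates the inequality. So $y_u-y_v=0$ holds on all tight sets. This is not a multiple of an equation in which both coefficients are positive. ∎

*Proof of Theorem 2.5.* Validity was shown in section 2. Suppose $U$ has more than $c$ components. Choose $T$ from $c+1$ different components, and a minimal $S\subseteq V\setminus U$ meeting all $T$-paths. The indicator vector of $S$ is essential, and $U$ violates its inequality. ∎

*Proof of Theorem 2.6.* We proceed in four steps.

*Step 1: the form of a facet.* Let $a^\top y\le b$ define a facet and have order at most $c+1$. Put $T=\{v:a_v>0\}$. If $a(T)\le b$, the inequality is valid for the unit cube and so is a bound.

Otherwise $T\notin\mathcal C_c$, so $T$ is independent and has $c+1$ elements. Scale so that $a(T)-b=1$. Put $d=-a$ outside $T$ and $d=0$ on $T$. The sets $T\setminus\{t\}$ show that $a_t\ge1$ for $t\in T$. The sets $T\cup P$ show that $d(P)\ge1$ for every $T$-path $P$.

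Our inequality is thus the sum of (2.1) and the inequalities $(a_t-1)y_t\le a_t-1$. Since it defines a facet, it equals (2.1). For the same reason $d$ is a vertex of the polyhedron of fractional separators of $T$.

By [5], every nonnegative linear cost has a minimizer over this polyhedron with entries in $\{0,\frac12,1\}$. Each vertex is the unique minimizer of some cost, and that cost is nonnegative because the polyhedron is closed under increasing nonterminal coordinates. Hence $d\in\{0,\frac12,1\}^V$.

*Step 2: the tight sets.* Fix any separator $d\in\{0,\frac12,1\}^V$. A tight set $U$ for (2.1) is of one of two types.

- Type I: $|U\cap T|=c$ and $d(U)=0$. The $c$ terminals lie in different components of $G[U]$, so there is no further component. Thus $U$ lies within the terminal regions.
- Type II: $T\subseteq U$ and $d(U)=1$. Then $U$ contains a $T$-path. This path is tight and contains every vertex of $U$ of positive weight.

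The sets $T\setminus\{t\}$ are tight, and so is $T\cup P$ for every tight path $P$.

*Step 3: necessity.* If a condition fails, we give a nonzero equation that holds on all tight sets and involves no terminal. It cannot be a multiple of the equation of (2.1).

If (E1) fails at $v$, take $y_v=0$. If a component of the link graph has a bipartition $(X,X')$, take $y(X)=y(X')$. This holds because a tight path meeting that component contains exactly one vertex from each side.

Suppose there is no hub and $v$ is a bottleneck in the free region $R$. We claim that all tight sets satisfy

$$y(N(R))=2y_v.$$

If a tight set meets $N(R)$, it has type II, and its tight path meets $N(R)$ and so contains $v$. That path enters and leaves $R$ through two distinct vertices of $N(R)$. These carry all its weight, so the equation holds.

It remains to exclude a tight set $U$ that contains $v$ and misses $N(R)$. Such a set has type II and has a component inside $R$. It contains either one vertex of weight one or two of weight $\frac12$. A vertex of weight one is adjacent to at most two terminal regions, as there is no hub. A vertex of weight $\frac12$ is adjacent to at most one, as $d$ is a separator.

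Consequently at least $c-1$ of the $c+1$ terminals are the only terminal in their component of $G[U]$. The terminals therefore occupy at least $c$ components. Together with the component inside $R$, this contradicts $U\in\mathcal C_c$.

*Step 4: sufficiency.* Let $d$ be essential, and let $\beta^\top y=\beta_0$ hold on all tight sets. The sets $T\setminus\{t\}$ show that $\beta$ is constant on $T$. After subtracting a multiple of the equation of (2.1), we have $\beta=0$ on $T$ and $\beta_0=0$. We must show that $\beta=0$.

Let $v$ be a nonterminal vertex in a region $R$. In each of the following cases we find two tight sets that differ only in $v$, which gives $\beta_v=0$.

- Suppose $R$ contains a terminal $t$. Take $T\setminus\{t'\}$ for some terminal $t'\ne t$, and add a path in $R$ from $t$ to $v$, with or without $v$.
- Suppose $R$ is free and $v$ is not a bottleneck. Some tight path $P$ meets $N(R)$ and avoids $v$. Since $R$ is connected, there is a path from $P$ to $v$ whose vertices after the first lie in $R\setminus P$. Add it to $T\cup P$, with or without $v$.
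- Suppose $v$ is a bottleneck. By (E3) there is a hub. The union of $T$, the hub, and three terminal regions adjacent to it is tight and has at most $c-1$ components. It remains in $\mathcal C_c$ and tight when $v$ is added.

Thus $\beta$ vanishes on all vertices of weight zero. The sets $T\cup P$ and (E1) now give $\beta_s=0$ whenever $d_s=1$. They also give $\beta_h+\beta_{h'}=0$ for every edge $hh'$ of the link graph. Each component of that graph contains an odd cycle by (E2), so $\beta=0$. ∎

*Proof of Proposition 2.8.* We reduce from deciding whether a graph $\Gamma$ has a clique of size $s$. Replacing each vertex by two adjacent twins and doubling $s$, we may assume that $s\ge6$ and that both $s$ and the clique number are even.

Form $G$ from a complete graph on $V(\Gamma)$ by adding, for every edge of $\Gamma$, a vertex adjacent to its two ends. Put $y=1$ on these edge vertices and $y=\varepsilon=1/(s+\frac12)$ on $V(\Gamma)$. Let $c+1=\binom s2$. Inequality (2.1) is violated exactly when

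$$\sum_{t\in T}(1-y_t)+d^\top y<1. \tag{A.1}$$

Given an $s$-clique, take its edges as $T$ and the indicator vector of its vertices as $d$. This separator is minimal, hence essential, and (A.1) holds.

Conversely, assume (A.1). Suppose $T$ contains some $v\in V(\Gamma)$. Then it also contains an edge vertex $e$ not incident with $v$. For an end $u$ of $e$, the path $e,u,v$ forces $d_u\ge1$, contradicting (A.1). So $T$ is a set of edges of $\Gamma$, and $d(V(\Gamma))<s+\frac12$.

Let $a$ be the number of vertices incident with at least two edges of $T$. Each has weight at least one, so $a\le s$. Let $\ell$ be the number of edges of $T$ with an end on no other edge of $T$, and choose one such end for each. Then $\binom s2\le\binom a2+\ell$.

Any two chosen ends have total weight at least one. If $\ell\ge2$, this gives $a+\ell/2\le s$, so $a<s$ and

$$\binom s2-\binom a2=\frac{(s-a)(s+a-1)}2>2(s-a)\ge\ell,$$

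a contradiction. Hence $\ell\le1$, and at most $s$ vertices span at least $\binom s2-1$ edges. They contain a clique of size $s-1$. By parity, $\Gamma$ has a clique of size $s$. ∎

*Proof of Theorem 2.9.* If $\alpha(G)\le k$, every facet has order at most $k$ by Lemma 2.2, so $Z_c^{(k)}=Z_c$.

Otherwise take an independent set $I$ of size $k+1$. Let $y$ equal $c/k$ on $I$ and zero elsewhere. It violates the valid inequality $y(I)-(k+1)\,y(V\setminus I)\le c$, which has order $k+1$.

Now let $a^\top y\le b$ be valid and of order at most $k$. Some $v\in I$ has $a_v\le0$. Setting $y_v=0$ does not decrease $a^\top y$, and the resulting point is the average of the $c$-element subsets of $I\setminus\{v\}$. That point lies in $Z_c$, so $y\in Z_c^{(k)}$. The last assertion follows with Theorem 2.6. ∎

## Appendix B. Proof of the lower bound.

We construct a short formula whose satisfying assignments make at most one distinguished variable true. Setting a small constant fraction of the variables to zero never forces all distinguished variables to be false. We then encode this formula in a graph of small independence number.

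**A sparse formula.** Let $q$ be a power of four. There is an 8-regular multigraph on $[q]=\{1,\dots,q\}$ whose second eigenvalue is at most $5\sqrt2$ [8, section 8]. A fixed odd power of it is $D$-regular with second eigenvalue at most $D/16$, where $D$ is an absolute constant. In this power, let $e(X)$ be the sum of the adjacency matrix over $X\times X$. Then

$$e(X)\le D|X|\left(\frac{|X|}q+\frac1{16}\right). \tag{B.1}$$

Call $X\subseteq[q]$ *solid* if each of its elements has at least $7D/8$ neighbors in $X$, counted with multiplicity.

**Lemma B.1.** *A nonempty solid set has more than $3q/4$ elements. For every $F\subseteq[q]$ there is a solid set that is disjoint from $F$ and omits at most $32|F|$ elements of $[q]$.*

*Proof.* For a nonempty solid set $X$, (B.1) gives $|X|\ge13q/16$.

For the second assertion, take $[q]$ if $F$ is empty, and take $\emptyset$ if $|F|\ge q/32$. Otherwise start with $F'=F$. While some vertex outside $F'$ has more than $D/8$ neighbors in $F'$, add it to $F'$. After $|F|$ additions we would have $e(F')>D|F'|/8$ and $|F'|<q/16$, contradicting (B.1). So the process stops earlier, and the complement of $F'$ is the required set. ∎

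**Lemma B.2.** *There is a formula $\Phi$ in conjunctive normal form with $\nu=7q^2$ variables, some of them called tokens, and $O(q^2)$ clauses of width at most an absolute constant $w$, such that*

- (a) *the zero assignment satisfies $\Phi$;*
- (b) *every satisfying assignment makes at most one token true;*
- (c) *for every set $I$ of fewer than $q^2/1057$ variables, some satisfying assignment vanishes on $I$ and makes a token true.*

*Proof.* Identify $[q]$ with a vector space over $\mathbb F_2$, with standard inner product $\langle\cdot,\cdot\rangle$. The tokens are $x_{rs}$ for $r,s\in[q]$. The other variables are the indicators of subsets $A^h_r$ and $K^h_{j,b}$ of $[q]$, for $h\in\{1,2\}$, $r,j\in[q]$, and $b\in\{0,1\}$. We require that

- all sets $A^h_r$ and $K^h_{j,b}$ are solid;
- $K^h_{j,0}$ and $K^h_{j,1}$ are disjoint;
- $j\in A^h_r$ implies $r\in K^h_{j,\langle r,j\rangle}$;
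- $x_{rs}=1$ implies $s\in A^1_r$ and $r\in A^2_s$.

These are $O(q^2)$ conditions on a bounded number of variables each. Write each as a bounded number of clauses without repeated variables. Property (a) is clear.

For (b), suppose $A^h_r$ and $A^h_{r'}$ are nonempty with $r\ne r'$. They share more than $q/2$ elements by Lemma B.1, so they share some $j$ with $\langle r,j\rangle\ne\langle r',j\rangle$. Then $K^h_{j,0}$ and $K^h_{j,1}$ are nonempty solid sets and must intersect, a contradiction. So for each $h$ at most one set $A^h_r$ is nonempty, which proves (b).

For (c), use Lemma B.1 to choose solid sets $\hat K^h_{j,b}$ that use no variable of $I$ and together omit at most $32|I|$ elements. Next choose solid sets $\hat A^h_r$ that use no variable of $I$ and contain no $j$ with $r\notin\hat K^h_{j,\langle r,j\rangle}$. This excludes at most $33|I|$ elements in total, so these sets can be chosen to omit at most $1056|I|$.

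Hence at most $1057|I|<q^2$ tokens $x_{rs}$ lie in $I$ or have $s\notin\hat A^1_r$ or $r\notin\hat A^2_s$. Make some other token $x_{rs}$ true. Give their chosen values to $A^1_r$, $A^2_s$, and, for all $j$, to $K^1_{j,\langle r,j\rangle}$ and $K^2_{j,\langle s,j\rangle}$. Set all remaining variables to zero. Every requirement holds. ∎

**An encoding of bits.** Let $\Omega$ be a vector space over $\mathbb F_2$ with $N$ elements. Given $S_0,S_1\subseteq\Omega$, put $B=S_0\cup S_1\cup\{0\}$. Let $B_j$ be the set of sums of $j$ elements of $B$, so that $B\subseteq B_2\subseteq B_4$.

**Lemma B.3.** *If $N$ is large enough, there are nonempty sets $S_0,S_1$ and a map $g:B_4\to\{0,1\}$, with $g(0)=0$ and $g=b$ on $S_b$, such that*

- (G1) *$g(x)+g(x')+g(x'')$ is even whenever $x,x',x''\in B_4$ have sum zero;*
- (G2) *$\left|\mathbb E_{\sigma\in S_b}(-1)^{\langle\xi,\sigma\rangle}\right|\le N^{-1/30}$ for $b\in\{0,1\}$ and all $\xi\ne0$.*

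*Proof.* For each of $S_0$ and $S_1$, draw $s=\lceil N^{1/13}\rceil$ independent uniform vectors. The probability that some nonempty collection of at most twelve draws has sum zero is at most $12(2s)^{12}/N=o(1)$. By Hoeffding's inequality, (G2) fails with probability at most $4N\exp(-sN^{-1/15}/2)=o(1)$. Fix an outcome that avoids both events.

If at most twelve elements of $B$ have sum zero, each nonzero element occurs among them an even number of times. For $x\in B_4$, define $g(x)$ as the parity of the number of terms from $S_1$ in a representation of $x$. The observation for eight terms shows that $g$ is well defined, and for twelve terms it gives (G1). ∎

We say that $t,u\in\Omega^\nu$ *encode* $z\in\{0,1\}^\nu$ if $t_i+u_i\in B$ and $g(t_i+u_i)=z_i$ for all $i$. The next lemma is a blockwise density argument in the manner of [7].

**Lemma B.4.** *Let $N\ge(2\nu)^{60}$, and let $Y\subseteq\Omega^\nu$ have at least $N^\nu/\rho$ elements. There is a set $I\subseteq[\nu]$ with $N^{|I|/60}\le\rho$ such that every $z\in\{0,1\}^\nu$ vanishing on $I$ is encoded by some $t,u\in Y$.*

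*Proof.* Put $\theta=N^{1/30}/(2\nu)\ge N^{1/60}$. Let $t$ be uniform in $Y$. Choose an inclusion-maximal $I$ for which some $\tau\in\Omega^I$ satisfies

$$\Pr[t_I=\tau]\ge(\theta/N)^{|I|}.$$

The empty set qualifies, so $I$ exists. The probability is at most $\rho N^{-|I|}$, and hence $\theta^{|I|}\le\rho$.

Put $J=[\nu]\setminus I$, and let $X$ have the distribution of $t_J$ conditioned on $t_I=\tau$. By maximality, for $L\subseteq J$ every value of $X_L$ has probability at most $(\theta/N)^{|L|}$. Write $f(\xi)=\mathbb E(-1)^{\langle\xi,X\rangle}$ for $\xi\in\Omega^J$. Parseval's identity gives

$$\sum_{\xi:\ \xi_i=0\text{ for }i\notin L}f(\xi)^2=N^{|L|}\sum_{x}\Pr[X_L=x]^2\le\theta^{|L|}.$$

Let $X'$ be an independent copy of $X$, and choose $\sigma_i\in S_{z_i}$ independently and uniformly for $i\in J$. Apply Fourier inversion, group the terms by $L=\{i:\xi_i\ne0\}$, and use (G2):

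$$
\begin{aligned}
N^{|J|}\Pr[X+X'=\sigma]
&=\sum_\xi f(\xi)^2\prod_{i\in J}\mathbb E(-1)^{\langle\xi_i,\sigma_i\rangle}\\
&\ge1-\sum_{\emptyset\ne L\subseteq J}\bigl(\theta N^{-1/30}\bigr)^{|L|}
\ \ge\ 2-\Bigl(1+\frac1{2\nu}\Bigr)^{\nu}>0.
\end{aligned}
$$

So some $t,u\in Y$ agree on $I$ and satisfy $t_i+u_i\in S_{z_i}$ on $J$. They encode $z$. ∎

**The graph.** Number the variables of $\Phi$ by $[\nu]$, and let $V_\phi$ be the set of variables of a clause $\phi$. The graph $G_0$ has

- a *selector* $(i,a)$ for every $i\in[\nu]$ and $a\in\Omega$;
- an *anchor* $o_i$ for every $i\in[\nu]$;
- a *clause vertex* $(\phi,x)$ for every clause $\phi$ and every $x\in\Omega^{V_\phi}$.

Its edges are the following.

- All selectors are pairwise adjacent, and $o_i$ is adjacent to every selector $(i,a)$.
- Distinct vertices $(\phi,x)$ and $(\phi,x')$ of the same clause are adjacent unless some $i\in V_\phi$ has $x_i+x_i'\in B_4$ and $g(x_i+x_i')=1$.
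- The vertex $(\phi,x)$ is adjacent to $(i,a)$ if $i\in V_\phi$, $x_i+a\in B$, and the value $g(x_i+a)$ makes the literal of $i$ in $\phi$ true.

Every clause vertex is adjacent to a selector, so $G_0$ is connected.

Among the vertices of one clause, color each nonadjacent pair by an index $i$ responsible for it. By (G1) there is no monochromatic triangle. At most $w$ colors occur, so Ramsey's theorem bounds the independent sets within a clause by an absolute constant. The selectors and anchors are covered by $\nu$ cliques. Hence, for an absolute constant $\kappa\ge1$,

$$\alpha(G_0)\le\kappa q^2,\qquad |V(G_0)|\le\kappa q^2N^w. \tag{B.2}$$

For $u\in\Omega^\nu$, let $U_u$ consist of all anchors, the selectors $(i,u_i)$, and every clause vertex $(\phi,x)$ such that $x_i+u_i\in B$ for all $i\in V_\phi$ and the values $g(x_i+u_i)$ satisfy $\phi$. The set $U_u$ is connected.

For $t\in\Omega^\nu$, let $T_t$ consist of the anchors and the vertices $(\phi,t|_{V_\phi})$. Let $F_t$ consist of the selectors $(i,a)$ with $t_i+a\notin B$ and the clause vertices $(\phi,x)$ with $x_i+t_i\notin B_2$ for some $i\in V_\phi$. Put $\delta_i=1$ if $i$ is a token and $\delta_i=0$ otherwise. Define

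$$\Lambda_t(y)=\nu^2\sum_{v\in T_t}(1-y_v)+\nu^2y(F_t)+\sum_{(i,a)\notin F_t}\bigl(\nu-\delta_i\,g(t_i+a)\bigr)\,y_{(i,a)}-(\nu^2-1).$$

**Lemma B.5.** *The inequality $\Lambda_t(y)\ge0$ is valid for $Z_1(G_0)$. If $t,u$ encode a satisfying assignment $z$ of $\Phi$, then $\Lambda_t(U_u)=1-\sum_i\delta_iz_i$.*

*Proof.* Let $U\in\mathcal C_1$. The first three terms of $\Lambda_t(U)$ are nonnegative, so the inequality holds if $U$ misses a vertex of $T_t$ or meets $F_t$. Assume that neither happens.

Since $U$ contains all anchors, it contains a selector for each $i$. If it contains more than $\nu$ selectors, they contribute at least $(\nu+1)(\nu-1)$, and the inequality holds. Otherwise it contains exactly one selector $(i,a_i)$ for each $i$. Put $z_i=g(t_i+a_i)$. Then

$$\Lambda_t(U)=1-\sum_i\delta_iz_i. \tag{B.3}$$

By Lemma B.2(b), it suffices to show that $z$ satisfies every clause $\phi$.

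Follow a path in $G_0[U]$ from $(\phi,t|_{V_\phi})$ until it first reaches a selector. All earlier vertices have the form $(\phi,x)$ with $x_i+t_i\in B_2$ for all $i\in V_\phi$. For consecutive such vertices $(\phi,x)$ and $(\phi,x')$ we have $x_i+x_i'\in B_4$, so their adjacency gives $g(x_i+x_i')=0$. By (G1), each value $g(x_i+t_i)$ is constant along this part of the path, and it is zero at the start.

The last clause vertex $(\phi,x)$ is adjacent to some $(i,a_i)$, so $g(x_i+a_i)$ makes the literal of $i$ true. Applying (G1) to $x_i+t_i$, $x_i+a_i$, and $t_i+a_i$ gives $z_i=g(x_i+a_i)$. Thus $z$ satisfies $\phi$, and the inequality is valid.

Finally, if $t,u$ encode a satisfying assignment, then $U_u$ contains $T_t$ and misses $F_t$. So (B.3) applies with $a_i=u_i$. ∎

*Proof of Theorem 4.1.* Let $N\ge(2\nu)^{60}$ be large enough for Lemma B.3. Suppose $Z_1(G_0)$ has an extended formulation of size $r$. By Yannakakis's theorem [16], any matrix of slacks of valid inequalities at points of this polytope is a sum of at most $r+1$ nonnegative matrices of rank one. Apply this to $M_{t,u}=\Lambda_t(U_u)$.

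The pair $t,t$ encodes the zero assignment, so $M_{t,t}=1$ by Lemmas B.2(a) and B.5. One summand is therefore positive at $(t,t)$ for all $t$ in a set $Y$ with $|Y|\ge N^\nu/(r+1)$. Since it has rank one, it is positive on all of $Y\times Y$, and so is $M$.

Take $I$ from Lemma B.4 with $\rho=r+1$. Suppose $|I|<q^2/1057$. By Lemma B.2(c), some satisfying assignment vanishes on $I$ and makes a token true. It is encoded by some $t,u\in Y$, and then $M_{t,u}=0$, a contradiction. Hence

$$r+1\ge N^{|I|/60}\ge N^{q^2/63420}. \tag{B.4}$$

It remains to choose the parameters. Let $q$ be the largest power of four with $\kappa q^2\le k-c$. Let $N$ be the largest power of two with $N^{w+1}\le n$. If $\gamma$ is small enough, the hypotheses ensure that $q$ exists, that $N\ge k$, and that $N$ meets the requirements above.

Obtain $G$ from $G_0$ by adding a vertex $h$ adjacent to one vertex of $G_0$, together with $c-1$ leaves adjacent to $h$. By (B.2), we have $\alpha(G)\le k$ and $|V(G)|\le kN^w\le n$.

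The face of $Z_c(G)$ on which $y_h=0$ and all new leaves have value one is a copy of $Z_1(G_0)$. Passing to a face adds only equations to an extended formulation, so (B.4) also holds for $Z_c(G)$. Finally, $q^2>(k-c)/(16\kappa)$ and $N>\frac12n^{1/(w+1)}$. For a sufficiently small absolute constant $\gamma$, (B.4) therefore gives $r\ge n^{\gamma(k-c)}$. ∎

## REFERENCES

[1] A. Buchanan, Y. Wang, and S. Butenko, *Algorithms for node-weighted Steiner tree and maximum-weight connected subgraph*, Networks, 72 (2018), pp. 238–248.

[2] S. E. Dreyfus and R. A. Wagner, *The Steiner problem in graphs*, Networks, 1 (1971), pp. 195–207.

[3] A. E. Feldmann and A. Rai, *On extended formulations for parameterized Steiner trees*, in Proceedings of the International Symposium on Parameterized and Exact Computation (IPEC), 2021, article 18.

[4] J. Gajarský, P. Hliněný, and H. R. Tiwary, *Parameterized extension complexity of independent set and related problems*, arXiv:1511.08841.

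[5] N. Garg, V. V. Vazirani, and M. Yannakakis, *Multiway cuts in node weighted graphs*, J. Algorithms, 50 (2004), pp. 49–61.

[6] M. Göös, R. Jain, and T. Watson, *Extension complexity of independent set polytopes*, SIAM J. Comput., 47 (2018), pp. 241–269.

[7] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, *Rectangles are nonnegative juntas*, SIAM J. Comput., 45 (2016), pp. 1835–1869.

[8] S. Hoory, N. Linial, and A. Wigderson, *Expander graphs and their applications*, Bull. Amer. Math. Soc., 43 (2006), pp. 439–561.

[9] B. Korte, L. Lovász, and R. Schrader, *Greedoids*, Springer, Berlin, 1991.

[10] R. K. Martin, *Using separation algorithms to generate mixed integer model reformulations*, Oper. Res. Lett., 10 (1991), pp. 119–128.

[11] R. K. Martin, R. L. Rardin, and B. A. Campbell, *Polyhedral characterization of discrete dynamic programming*, Oper. Res., 38 (1990), pp. 127–138.

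[12] P. F. S. Moura, H. Yaman, and R. Leus, *On the connected (sub)partition polytope*, arXiv:2401.01716.

[13] S. Nowozin and C. H. Lampert, *Global interactions in random field models: A potential function ensuring connectedness*, SIAM J. Imaging Sci., 3 (2010), pp. 1048–1074.

[14] D. Rehfeldt, H. Franz, and T. Koch, *Optimal connected subgraphs: Integer programming formulations and polyhedra*, Networks, 80 (2022), pp. 314–332.

[15] Y. Wang, A. Buchanan, and S. Butenko, *On imposing connectivity constraints in integer programs*, Math. Program., 166 (2017), pp. 241–271.

[16] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.
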